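# Minimax rates for sparse principal subspaces with missing observations: the effect of the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis is often applied to data with many unobserved entries. We study the estimation of a row-sparse principal subspace of dimension $r$ when entries are observed with unknown, unequal probabilities of at least $\delta$. We construct an estimator in three steps and prove matching lower bounds. With sample size $n$ and signal-to-noise ratio $\lambda$, the minimax rate for fixed $r\ge3$ contains the term $\{n\delta^2(1+\lambda\delta^{r-1})\}^{-1}$, which is not needed for a single component. For $r=2$ an additional logarithm can occur. When $\delta$ is small and $r$ exceeds a multiple of $\log n$, the extra term is $r^2/(n\delta^2)$ at every noise level. We require neither incoherence nor a lower bound on the nonzero loadings.

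*Key words and phrases.* Sparse PCA, missing data, principal subspace, minimax rate.

## 1. Introduction

Principal component analysis (PCA) summarizes many measurements by a few linear combinations. In single-cell sequencing, several combinations are needed to separate cell types, few genes contribute to them, and much of the data matrix is unrecorded. It is therefore useful to know how the number of components and the observation rate jointly limit accuracy.

For complete data, Johnstone and Lu (2009) showed that selecting variables can restore consistency in high dimensions. Cai, Ma and Wu (2013) and Vu and Lei (2013) found the minimax rates for row-sparse subspaces.

With missing data, Lounici (2013) studied one $s$-sparse component in $\mathbb R^p$ under a common observation probability $\delta$ and a general background covariance. Specialized to our model, his upper bound on the squared loss is $(1+1/\lambda)^2s\log(ep)/(n\delta^2)$. He also gave a lower bound proportional to $\delta^{-2}$. Elsener and van de Geer (2018) developed tractable estimators of the leading component. Without sparsity, Zhu, Wang and Samworth (2022) obtained rates that are optimal up to logarithms for one component and bounded coordinate variances. Cai et al. (2021) and Yan, Chen and Fan (2024) treated incoherent subspaces.

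The closest work is Park and Zhao (2019), who allow general rank, an unknown mean and unequal observation probabilities. Their conditions guarantee exact recovery of the support, whose size is $s=n^\varsigma$ for a small $\varsigma$. With largest spike $\lambda_1$, noise variance $\sigma^2$ and smallest observation probability $p_{\min}$ on the support, their Theorem 1 bounds the squared loss by a multiple of
$$
\frac{s(1\vee\sigma^2s^2)\log^2n}{n\,p_{\min}\lambda_1}+\frac{r(r\vee\log n)}{n}.\tag{1}
$$

We replace (1) by minimax rates. For example, fix $r\ge3$ and suppose that $s\delta\ge8r$ and $n\delta^{r+1}\ge Cs\log(ep)$. Whenever the first term below is small, the minimax rate is
$$
\frac{1+\lambda}{\lambda^2}\cdot\frac{s\log(ep/s)}{n\delta^2}+\frac1{n\delta^2(1+\lambda\delta^{r-1})}.\tag{2}
$$
The second term depends on neither $s$ nor $p$, and it can dominate. We also give a bound for all ranks, with constants independent of $r$, and identify regimes in which it is sharp.

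Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_r(\cdot)$ for the $r$th singular value. The projection onto the coordinates in $T\subset[p]$ is $P_T$. A subscript $T$ selects rows of a loading matrix, or a principal submatrix of a covariance matrix. For $\Gamma\succeq0$, let $\|A\|_\Gamma=\|\Gamma^{1/2}A\Gamma^{1/2}\|_F$. This quantity increases with $\Gamma$, and it depends only on $\Gamma_T$ when $A$ is supported on $T\times T$.

### 1.2. Motivation of the method

Any $r+1$ variables in a rank $r$ factor model have a linear combination that is free of the factors. Such combinations can be learned with an error proportional to the noise, but a given one is observed with probability only $\delta^{r+1}$. Their role in noiseless identifiability is known; see Pimentel-Alarcón, Boston and Nowak (2016).

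Regressing every variable on the same $r$ variables pays the price $\delta^{-(r+1)}$ once per variable. Our main observation, Lemma S3, is that most factor-free combinations can be assembled from many different sets of variables, whatever the loadings. For $r\ge3$, the total price is then a bounded multiple of $\delta^{-(r+1)}$.

### 1.3. Model

We use the Gaussian model of Park and Zhao (2019), divided by the noise level $\sigma$:
$$
X_i=\mu+\Theta u_i+w_i,\qquad \Theta=\sigma^{-1}V\operatorname{diag}(\lambda_1^{1/2},\dots,\lambda_r^{1/2}),\qquad i\in[n].
$$
Here $u_i\sim N(0,I_r)$ and $w_i\sim N(0,I_p)$ are independent, $\mu$ is unknown, and $V^TV=I_r$. The set $S$ of nonzero rows of $V$ has at most $s$ elements. For a fixed $\kappa\ge2$, we assume
$$
\lambda\le\lambda_r/\sigma^2\le\lambda_1/\sigma^2\le\kappa\lambda,\qquad \max_j\|V_{j,\cdot}\|^2\le\nu\le1.
$$
The choice $\nu=1$ imposes no incoherence. Put $M=\Theta\Theta^T$, $\Sigma=I+M$, $D_j=\Sigma_{jj}$ and $D=\operatorname{diag}(D_j)$.

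Entry $(i,j)$ is observed with probability $p_{ij}\ge\delta$, independently of the other entries and of $X$. The $p_{ij}$ are unknown and may depend on $(\mu,\Theta)$. The *mask* is the array of observation indicators.

The loss is $L(V,\widehat V)=\|VV^T-\widehat V\widehat V^T\|_F^2$. The minimax rate $\mathcal R$ is the infimum of those $t$ for which some estimator satisfies $P(L>t)\le1/5$ for all admissible $\mu$, $\Theta$ and $(p_{ij})$.

Set $N=n\delta^2$, $\ell=\log(ep/s)$ and $\eta=\delta+\nu+1/\lambda$, and define
$$
\varphi(m,k)=\min\Big\{\frac{\eta m}{N},\sqrt{\frac{km}{N}}\Big\},\qquad
\Psi=\frac{\varphi(rs,r)+\varphi(s\ell,\ r\wedge s\delta)}{\lambda}.\tag{3}
$$
The two summands are the costs of estimating the loadings and of locating them. Finally, let $\omega_2=\log\{e(s\wedge\delta^{-1})\}$, and let $\omega_r=1$ for $r\ne2$.

## 2. Proposed method

Fix a failure probability $\alpha\in(0,1)$. The method takes $s,r,\lambda,\kappa,\nu,\delta,\sigma$ as inputs. Divide the samples into eight groups of size $\lfloor n/8\rfloor$. Let $\widehat\Sigma^{(g)}_{jk}$ be the unbiased sample covariance over the members of group $g$ in which both $j$ and $k$ are observed; compare Cai and Zhang (2016). If any operation below is undefined, the output is arbitrary.

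### 2.1. Step 1: Compress the variables of small variance

Let $H=\{j:\widehat\Sigma^{(1)}_{jj}>3\}$ and $\tau=6$. If $\varphi(s\ell,r\wedge s\delta)<\varphi(s\ell,r)$, let $J$ index the $s$ largest values of $\widehat\Sigma^{(1)}_{jj}$, as in Johnstone and Lu (2009). Otherwise let $J=[p]$. Put $J_0=J\setminus H$ and $d=s\{r+\log(e|J|/s)\}$.

Let $\widehat\mu$ contain the observed column means in group 2, and put $x_i=X_i-\widehat\mu$ in group 3. Divide group 3 into $K=\lceil C_0d\rceil$ blocks of a common size $m\asymp n/K$, where $C_0$ depends only on $\alpha$. For a mask $\xi$, let $F(A)$ be a median of the block averages of
$$
\delta^{-2}\sum_{j\ne k}A_{jk}\xi_{ij}\xi_{ik}x_{ij}x_{ik}+\delta^{-1}\sum_jA_{jj}\xi_{ij}x_{ij}^2-\operatorname{tr}A.\tag{4}
$$
These are the weights of Lounici (2013). We use matrices in the class $\mathcal A$ of those with rank at most $r$ that are supported on $T\times T$ for some $T\subset J$ with $|T|\le2s$.

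We choose $\xi$ by discarding observations. For arbitrary $\Theta'\in\mathbb R^{p\times r}$ and $b\in\mathbb R^p$, consider $F$ computed from $x_i=b+\Theta'u_i+w_i$. Put
$$
\Xi=I+\Theta'\Theta'^T+bb^T,\qquad \Gamma'=\Xi+\operatorname{diag}(\Xi)/\delta.
$$
Call a fixed mask $\xi$ *regular* if, with probability at least $1-\alpha/100$ over $(u_i,w_i)$,
$$
|F(A)-\langle A,\Xi-I\rangle|\le10m^{-1/2}\|A\|_{\Gamma'}\quad\text{for all }A\in\mathcal A,\ \Theta',\ b.\tag{5}
$$
This property involves no unknown parameter. Take the first regular submask of the observed mask in a fixed ordering. Cheng and Ge (2018) used the related idea of reweighting an unequal mask so that it resembles a uniform one.

Consider orthogonal projections $Q$ of rank at most $r$ whose range is supported on at most $s$ coordinates of $J_0$. Let
$$
\mathcal A(Q)=\{A\in\mathcal A:P_{J_0}A=A,\ QA=0,\ \|A\|_F\le1\}.
$$
Choose $\widehat Q$ to minimize, within $n^{-1/2}$,
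$$
\Phi(Q)=\frac\delta\tau\sup_{A\in\mathcal A(Q),\,A=A^T}F(A)+\frac{\delta}{\sqrt{\tau\lambda\eta}}\sup_{A\in\mathcal A(Q)}F(A).
$$
The output is the projection $\Pi=P_H+\widehat Q$.

### 2.2. Step 2: Estimate the subspace for any rank

Let $R$ project onto the leading $r\wedge|H|$ eigenvectors of $\widehat\Sigma^{(3)}_H$, padded with zeros, and put $\Pi_1=R+\widehat Q$. Let $\widehat V$ contain the leading $r$ left singular vectors of
$$
Y=\Pi(\widehat\Sigma^{(4)}-I)\Pi_1.
$$
Multiplication by an independent preliminary estimate follows Cai, Ma and Wu (2013).

There is one exception. If $\lambda\nu\Psi<r^2/N$, run Step 1 with $H=\emptyset$ and $\tau=1+\kappa\lambda\nu$ instead, and take any orthonormal $\widehat V$ whose span contains the range of $\widehat Q$.

### 2.3. Step 3: Refine the estimate when the noise is small

For fixed $r$ and $\lambda\ge2^{r+5}rs$, this step can replace Step 2. Run Step 1 as in Section 2.1 and keep only the variables in $\widehat S$, the set of nonzero rows of $\Pi$.

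**(a)** In group 5, choose the set $B$ of $r$ variables whose complete-case sample covariance has the largest determinant.

**(b)** For $j\notin B$, let $\widehat\Sigma$ be the complete-case covariance of $B\cup\{j\}$ in group 6, and put $\widehat c_j=(\widehat\Sigma_B-I)^{-1}\widehat\Sigma_{Bj}$. Form $\widehat C$ with these rows and with $\widehat C_B=I$. Let $\widetilde V$ be an orthonormal basis of its range.

**(c)** Put $\widetilde\Sigma=I+\lambda\widetilde V\widetilde V^T$, and let $G_O$ be $(\widetilde\Sigma_O)^{-1}$ padded with zeros. Write $G_i=G_{O_i}$, where $O_i$ is the observed set of sample $i$. In group 7, compute $\widetilde\mu=(\sum G_i)^{-1}\sum G_iX_i$.

**(d)** In group 8, solve the linear system
$$
\sum_iG_i\check\Sigma G_i=\sum_iG_i(X_i-\widetilde\mu)(X_i-\widetilde\mu)^TG_i.\tag{6}
$$

**(e)** Obtain $Z$ from $\widetilde V$ by setting to zero the rows of squared norm less than $1/(32s)$. Return an orthonormal basis $\widehat V$ of the range of $(\check\Sigma-I)Z$, padded with zeros.

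Part (a) uses the maximal volume principle (Goreinov and Tyrtyshnikov (2001)). Equation (6) is generalized least squares for a covariance matrix, in the spirit of Anderson (1973).

## 3. Theoretical properties

Constants may depend on $\kappa$ and $\alpha$. They depend on $r$ only where the rank is said to be fixed. For a sufficiently large $C$, the upper bounds assume
$$
n\ge Cs(r+\ell),\qquad N\ge C\{r^2+\log(ep)\},\qquad\Psi\le1/C.\tag{7}
$$

### 3.1. Main results

Step 1 need not recover the support, but it loses little of the signal.

**Lemma 1.** *Under (7), with probability at least $1-\alpha/2$, either version of Step 1 satisfies $\|(I-\Pi)\Theta\|_F^2\lesssim\tau\lambda\Psi$, $H\subset S$ and $\sum_{j\in H}D_j\le2\kappa r\lambda$.*

**Theorem 1.** *Under (7), with probability at least $1-\alpha$, the estimator of Step 2 satisfies*
$$
L(V,\widehat V)\lesssim\Psi+\min\Big\{\frac{r^2}{n\delta^2},\ \lambda\nu\Psi\Big\}.
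$$

For fixed rank, Step 3 makes the entire error vanish with the noise.

**Theorem 2.** *Fix $r$ and let $\nu=1$. Assume (7) and*
$$
n\delta^{r+1}\ge Cs\log(es).\tag{8}
$$
*Use Step 3 if $\lambda\ge2^{r+5}rs$, and Step 2 otherwise. Then, with probability at least $1-\alpha$,*
$$
L(V,\widehat V)\lesssim\Psi+\frac{\omega_r}{n\delta^{r+1}\lambda}.
$$

### 3.2. Optimality

**Theorem 3.** *Suppose that $s\ge8r/\nu$ and $N\ge r^2$. The following bounds hold even when $\mu=0$ and all $p_{ij}=\delta$. In (b)–(d), take $\nu=1$.*

*(a) $\mathcal R\gtrsim\Psi\wedge1$.*

*(b) For fixed $r\ge2$, $\mathcal R\gtrsim\{N(1+\lambda\delta^{r-1})\}^{-1}$. If also $n\delta^{r+1}\le1/4$, then $\mathcal R\gtrsim1/N$.*

*(c) There are absolute constants $c,C>0$ such that $\mathcal R\gtrsim r^2/N$ when $\delta\le c$ and $r\ge C\log(en)$.*

*(d) If $r=2$, $\lambda\ge\delta^{-2}$ and $n\delta^4\ge\omega_2$, then $\mathcal R\gtrsim\omega_2/(n\delta^3\lambda)$.*

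Choosing the estimator with the smaller upper bound gives the following rates.

**Corollary 1.** *Assume (7) and $s\ge8r/\nu$. If $\lambda\nu\le1$, then $\mathcal R\asymp\Psi$ for every rank. For $\nu=1$, the rates are as follows.*

| Rank | Further conditions | Order of $\mathcal R$ |
|---|---|---|
| $r=1$ | (8) | $\Psi$ |
| $r=2$ | (8), $\lambda\ge\delta^{-2}$, $n\delta^4\ge\omega_2$ | $\Psi+\omega_2/(n\delta^3\lambda)$ |
| fixed $r\ge3$ | (8) | $\Psi+\{n\delta^2(1+\lambda\delta^{r-1})\}^{-1}$ |
| fixed $r\ge2$ | $\lambda\delta^{r-1}\le1$ or $n\delta^{r+1}\le1/4$ | $\Psi+1/(n\delta^2)$ |
| $r\ge C\log(en)$ | $\delta\le c$ | $\Psi+r^2/(n\delta^2)$ |

**Remark 1.** Suppose that a screening rule recovers $S$, as under Lemma 1 of Park and Zhao (2019). On that event, running our method on the selected variables is the same as running it on $S$. Our bounds then apply with $p=s=|S|$ and $\delta=p_{\min}$. For fixed $r$, constant $p_{\min}$ and $\lambda\ge1$, Theorem 2 gives $\sigma^2s/(n\lambda_1)$. This improves the first term of (1) by at least $s^2\log^2n$ and removes the second. Theorem 3 also shows that the dependence $1/p_{\min}$ in (1) cannot hold over the unrestricted class as $p_{\min}\to0$.

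**Remark 2.** The first $r_0<r$ components can be estimated at rate $\Psi+r^2/N$ if $\lambda_{r_0}-\lambda_{r_0+1}\gtrsim\lambda_1$. With $\widehat P=\widehat V\widehat V^T$ from Theorem 1, use the leading eigenvectors of $\widehat P(\widehat\Sigma^{(5)}-I)\widehat P$. By Lemma S2 and (S8), the squared Frobenius distance from this matrix to $M$ is $O_P\{\lambda^2(\Psi+r^2/N)\}$. The Davis–Kahan theorem then gives the claim.

## 4. Discussion

A subspace can be much harder to estimate from incomplete data than a single component. For fixed $r\ge2$, decreasing the noise does not reduce the additional error $1/(n\delta^2)$ until $\lambda$ is of order $\delta^{-(r-1)}$. Unequal and unknown observation probabilities cost only a constant factor in every regime of Corollary 1.

Some cases remain open. For $r=2$, the bounds under (8) can differ by the factor $\omega_2$ outside the regimes in the table. We do not determine the small-noise rate when $1\ll n\delta^{r+1}\ll s\log(es)$, or for all slowly growing ranks.

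The method uses known model parameters and comparable spikes. Step 3 takes polynomial time for fixed $r$, but Step 1 involves exhaustive search. Dropout that depends on the realized value of an entry is outside our model.

## Supplementary Material

### S1. Preliminaries

"With high probability" means that the failure probability can be made at most $\alpha/100$ by the choice of constants. Each proof uses fewer than fifty such events. Markov's inequality turns expectation bounds into bounds of this kind. The constants in (7) and (8) are chosen last.

Retaining each observed entry with probability $\delta/p_{ij}$ produces an i.i.d. Bernoulli($\delta$) submask, which we call the *hidden mask*. It is used only in the analysis. By (7) and Chernoff's inequality, with high probability each group observes every variable at least $cn\delta$ times and every pair at least $cN$ times.

If $Y$ has range $\operatorname{span}(V)$ and $\widehat P=\widehat V\widehat V^T$, then
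$$
L(V,\widehat V)=2\|(I-\widehat P)V\|_F^2\le2\|(I-\widehat P)Y\|_F^2/\sigma_r(Y)^2.\tag{S1}
$$
If $|J|\ge s$ and $P(|z_j|>x)\le2e^{-x^2/v}$ for all $j\in J$ and $x>0$, Jensen's inequality applied to $\exp\{z_j^2/(2v)\}$ gives, without independence,
$$
E\max_{T\subset J,\,|T|\le2s}\sum_{j\in T}z_j^2\lesssim vs\log(e|J|/s).\tag{S2}
$$

We use four published inequalities.

- **Sign patterns** (Warren's bound; Goldberg and Jerrum (1995)). A collection of $K\ge q$ polynomials of degree at most $k$ in $q$ variables has at most $(8ekK/q)^q$ sign patterns.
- **Uniform frequencies** (Devroye, Györfi and Lugosi (1996), Theorem 12.5). For $K$ i.i.d. points and a class of events with shatter coefficient $\mathcal S(K)$, some empirical frequency deviates from its probability by more than $t$ with probability at most $8\mathcal S(K)e^{-Kt^2/32}$.
- **Matrix Chernoff** (Tropp (2012)). If independent $k\times k$ matrices satisfy $0\preceq Y_i\preceq\beta\sum_lEY_l$, then $\sum Y_i\succeq\frac12\sum EY_i$ with probability at least $1-ke^{-1/(8\beta)}$.
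- **Fano** (Chen, Guntuboyina and Zhang (2016)). Suppose that each action succeeds on a parameter set of prior mass at most $\pi$. For any reference law $P_0$, the average success probability is at most $\{E_\theta\mathrm{KL}(P_\theta\|P_0)+\log2\}/\log(1/\pi)$.

### S2. Proof of Lemma 1

**Lemma S1.** *With high probability, the observed mask has a regular submask.*

*Proof.* We use the counting approach to medians of means developed by Depersin (2020), and include $\Theta'$ and $b$ among the indices.

First take $\xi$ to be the hidden mask, and fix $A,\Theta',b$. Symmetrizing $A$ preserves (4) and does not increase $\|A\|_{\Gamma'}$. For symmetric $A$ and $\zeta_j=\xi_j/\delta-1$, expression (4) equals
$$
x^TAx-\operatorname{tr}A+\sum_j\zeta_j\{2x_j(Ax)_j-A_{jj}x_j^2\}+\sum_{j\ne k}\zeta_j\zeta_kA_{jk}x_jx_k.
$$
Its mean is $\langle A,\Xi-I\rangle$. Given $x$, the two sums are centered and uncorrelated. Gaussian variables satisfy $Ey^2z^2\le3Ey^2Ez^2$, whether centered or not, and
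$$
\operatorname{Var}(x^TAx)\le2\|A\|_\Xi^2.\tag{S3}
$$
With $D'=\operatorname{diag}(\Xi)/\delta$, the variance of (4) is therefore at most
$$
2\operatorname{tr}(A\Xi A\Xi)+24\operatorname{tr}(A\Xi AD')+6\operatorname{tr}(AD'AD')\le12\|A\|_{\Gamma'}^2.
$$
By Chebyshev's inequality, a block average violates the bound in (5) with probability less than $1/8$.

Fix the support $T$ and write $A=A_1A_2^T$ with $A_1,A_2\in\mathbb R^{T\times r}$. A violation is the positivity of a polynomial of degree at most eight in $(A_1,A_2,\Theta'_T,b_T)$. There are at most $8sr$ variables and $e^{2d}$ maximal supports, so $\mathcal S(K)\le e^{2d}(CK/d)^{8d}$.

For large $C_0$, with probability at least $1-(\alpha/100)^2$, every index has violations in at most $3K/8$ blocks. This implies (5). Markov's inequality, applied to the failure probability conditional on $\xi$, shows that the hidden mask is regular with probability at least $1-\alpha/100$. ∎

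*Screening.* Write $\widehat\Sigma^{(1)}_{jj}=D_j(1+z_j)$. The chi-squared tail bound is $P(|z_j|>x)\le2e^{-cn\delta x^2}$ for $x\le1$. Thus all $|z_j|\le1/2$ with high probability.

It follows that $D_j\le\tau$ outside $H$. In $H$, we have $D_j>2$ and hence $D_j\le2\|\Theta_{j,\cdot}\|^2$. This proves the claims about $H$. For the version with $H=\emptyset$, the bound $D_j\le\tau$ follows from the model.

Suppose that $J$ indexes the $s$ largest variances. Match each $j\in S\setminus J$ with a distinct $k\in J\setminus S$. Then $D_j(1+z_j)\le1+z_k$, so $D_j-1\le2(|z_j|+|z_k|)$. Applying (S2) to $|z_j|\wedge\frac12$ and using Cauchy–Schwarz gives, with high probability,
$$
\|(I-P_J)\Theta\|_F^2\lesssim s\sqrt{\ell/(n\delta)}=\varphi(s\ell,r\wedge s\delta).
$$
In this case $d\le2rs$. In the other case $J=[p]$, and $\varphi(d,r)\le\lambda\Psi$ by subadditivity. Hence, in both cases,
$$
\|(I-P_J)\Theta\|_F^2+\varphi(d,r)\lesssim\lambda\Psi,\qquad \sigma_r(P_J\Theta)^2\ge\lambda/2.\tag{S4}
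$$

*A uniform bound.* Put $b=\mu-\widehat\mu$, $\varepsilon^2=d/n$ and $\Gamma=M+D/\delta$. With high probability, $b_j^2\le D_j$ for all $j$. By (S2), also $b_Tb_T^T\preceq C\varepsilon^2D_T/\delta$ for all $T\subset J$ with $|T|\le2s$.

For $\Theta'=\Theta$, these bounds give $\Gamma'_T\preceq C\Gamma_T$ and $|b^TAb|\lesssim\varepsilon^2\|A\|_\Gamma$. The selected submask is independent of the values in group 3. Thus (5) gives, with high probability,
$$
|F(A)-\langle A,M\rangle|\lesssim\varepsilon\|A\|_\Gamma\qquad(A\in\mathcal A).\tag{S5}
$$
Note that $\|\Gamma\|\le\kappa\lambda\eta/\delta$.

*Compression.* Let $Q_*$ project onto the range of $P_{J_0}\Theta$. For unit vectors supported on $J_0$ and annihilated by $Q_*$, the quadratic form of $\Gamma$ is at most $\tau/\delta$. Also, $\langle A,M\rangle=0$ on $\mathcal A(Q_*)$. Hence (S5) implies $\Phi(Q_*)\lesssim\varepsilon$, and therefore $\Phi(\widehat Q)\lesssim\varepsilon$.

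Let $\Delta=(I-\widehat Q)P_{J_0}\Theta$, and assume $\Delta\ne0$. We have $\Delta^T\Theta=\Delta^T\Delta$. On unit vectors in the range of $\Delta$, the quadratic form of $\Gamma$ is therefore at most $\|\Delta\|^2+\tau/\delta$.

Both $A=\Delta\Delta^T$ and $A=\Delta\Theta^TP_J$ satisfy $\langle A,M\rangle=\|A\|_F^2$, and both belong to $\mathcal A(\widehat Q)$ after normalization. The first choice gives
$$
\|\Delta\Delta^T\|_F\lesssim\varepsilon(\|\Delta\|^2+\tau/\delta).
$$
Since $\varepsilon$ is small and $\|\Delta\|^2\le\|\Delta\Delta^T\|_F$, we obtain $\|\Delta\Delta^T\|_F\lesssim\varepsilon\tau/\delta$. In particular, $\|\Delta\|_F^2\lesssim\tau\sqrt{rd/N}$.

The second choice now gives
$$
\frac\lambda2\|\Delta\|_F^2\le\|\Delta\Theta^TP_J\|_F^2\lesssim\varepsilon^2\tau\lambda\eta/\delta^2.
$$
Thus $\|\Delta\|_F^2\lesssim\tau\varphi(d,r)$. Finally, $\|(I-\Pi)\Theta\|_F^2\le\|\Delta\|_F^2+\|(I-P_J)\Theta\|_F^2$, and (S4) completes the proof. ∎

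### S3. Proof of Theorem 1

**Lemma S2.** *Condition on a mask in which each pair is observed at least $cN\ge2$ times in group $g$. For unit vectors $x,y$,*
$$
E\{x^T(\widehat\Sigma^{(g)}-\Sigma)y\}^2\lesssim\|\Sigma\|^2/N.
$$
*One factor $\|\Sigma\|$ may be replaced by $D_j$ if $x=e_j$, and the other by $D_k$ if $y=e_k$.*

*Proof.* We may take $\mu=0$. Write $\widehat\Sigma^{(g)}_{jk}=\sum_{i,i'}h_{jk}^{ii'}X_{ij}X_{i'k}$. If the pair is observed $n_{jk}$ times, then $\sum_{i,i'}(h^{ii'}_{jk})^2=1/(n_{jk}-1)$.

Put $A^{ii'}_{jk}=x_jy_kh^{ii'}_{jk}$. The variance of the resulting Gaussian quadratic form is at most $2\sum_{i,i'}\|A^{ii'}\|_\Sigma^2$, and $\sum_{i,i'}\|A^{ii'}\|_F^2\lesssim1/N$. This proves the first claim. If $x=e_j$, only row $j$ of $A^{ii'}$ is nonzero, so left multiplication by $\Sigma^{1/2}$ contributes the factor $D_j$. The same holds for columns. ∎

For the version with $H=\emptyset$, Lemma 1 and (S1) give $L\lesssim(1+\lambda\nu)\Psi$, as required.

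For the other version, Lemmas 1 and S2 give $\|\widehat\Sigma^{(3)}_H-\Sigma_H\|_F\lesssim r\lambda/\sqrt N$ with high probability. Since $M_H$ has rank at most $r$, Weyl's inequality gives
$$
\|(P_H-R)\Theta\|^2\le2\|\widehat\Sigma_H^{(3)}-\Sigma_H\|\le\lambda/4.
$$
Together with Lemma 1, this yields $\|(I-\Pi_1)\Theta\|^2\le\lambda/2$. Hence
$$
\sigma_r(M\Pi_1)^2\ge\lambda^2/2.\tag{S6}
$$

The range of $\Pi$ has an orthonormal basis consisting of $e_j$, $j\in H$, and at most $r$ further vectors. The rank of $\Pi_1$ is at most $2r$. Both projections are independent of group 4. Summing Lemma S2 over bases of their ranges, and bounding $(I-\Pi)M\Pi_1$ by Lemma 1, gives with high probability
$$
\|Y-M\Pi_1\|_F^2\lesssim\lambda^2\Psi+r^2(1+\lambda)^2/N.\tag{S7}
$$
By the optimality of the truncated singular value decomposition, $\|(I-\widehat P)M\Pi_1\|_F\le2\|Y-M\Pi_1\|_F$. Thus (S1), (S6) and (S7) give $L\lesssim\Psi+r^2/N+r^2/(N\lambda^2)$.

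For $t=r^2/(N\lambda^2)$, definition (3) implies $\Psi\ge\min(t,\sqrt t)$. Since $\Psi\le1$,
$$
r^2/(N\lambda^2)\le\Psi.\tag{S8}
$$
This proves the theorem. ∎

### S4. Proof of Theorem 2

In this section constants may depend on $r$. In the next two lemmas, $O$ contains each index independently with probability $\delta$, and $\xi$ is its indicator.

**Lemma S3.** *Let $0\le q\le r\wedge k$, and let $U\in\mathbb R^{k\times q}$ have nonzero $q\times q$ minors. For $a\in\ker U^T$, let $v(a)$ be the infimum of $E\|a'\|^2$ over random vectors $a'\in\ker U^T$ that are supported on $O$ and have mean $a$. Then $v$ is a quadratic form whose eigenvalues, in decreasing order, satisfy*
$$
v_j\lesssim\delta^{-1}(1\wedge j\delta)^{-q}.
$$

*Proof.* Let $Q_O$ project onto the vectors in $\ker U^T$ supported on $O$. The operator $EQ_O$ is positive definite on $\ker U^T$. The minimizer is $Q_O(EQ_O)^{-1}a$, so $v(a)=a^T(EQ_O)^{-1}a$. If $q=0$, the choice $a'_l=a_l\xi_l/\delta$ proves the bound. Assume $q\ge1$.

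Choose a set $B_1$ of $q$ rows with maximal absolute determinant. Choose $B_2$ in the same way among the remaining rows, and continue. Call these sets layers. By Cramer's rule, any row available when a layer is chosen is a combination of that layer's rows with coefficients in $[-1,1]$.

For a set $B$ of $q$ rows and $l\notin B$, let $n_{l,B}\in\ker U^T$ be supported on $B\cup\{l\}$ with $l$th entry one. Every $a\in\ker U^T$ equals $\sum_{l\notin B}a_ln_{l,B}$. Therefore
$$
a^B=\sum_{l\notin B}a_l(\xi_l/\delta)n_{l,B}
$$
satisfies
$$
Ea^B=a,\qquad E\|a^B\|^2\le\|a\|^2+\delta^{-1}\sum_{l\notin B}a_l^2\|n_{l,B}\|^2.\tag{S9}
$$
Taking $a'=\delta^{-q}1\{B_1\subset O\}a^{B_1}$ shows that $v_1\lesssim\delta^{-q-1}$. This proves the claim for $j\le q^2$.

For $j>q^2$, put $m=\lfloor(j-1)/q\rfloor\ge q$. By the Courant–Fischer theorem, it suffices to consider unit vectors $a\in\ker U^T$ that vanish on $B_1\cup\dots\cup B_m$.

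Change the basis of $\mathbb R^q$ so that the rows of $B_m$ are the standard basis. Rows outside the first $m$ layers then have norm at most $\sqrt q$. Each of these $m$ layers represents the standard basis with coefficients in $[-1,1]$. Hence, for every unit vector $y$, each contains a row whose inner product with $y$ is at least $q^{-3/2}$ in absolute value.

Given any $q$ of the $m$ layers, select one row from each by pivoting, as in Businger and Golub (1965). At every stage, take the row farthest from the span of the previous selections, among all rows of the unused layers. In the Gram–Schmidt basis, the selected rows form a lower triangular matrix $T$ with
$$
T_{ii}\ge q^{-3/2},\qquad |T_{li}|\le T_{ii}\quad(l>i).
$$
Thus $T$ is a unit triangular matrix with entries in $[-1,1]$, multiplied by $\operatorname{diag}(T_{ii})$. It follows that $\|T^{-1}\|\lesssim1$. The selected set $B$ therefore satisfies $\|n_{l,B}\|\lesssim1$ for all $l$ outside the first $m$ layers.

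We have constructed a family $\mathcal B$ of $\binom mq$ such sets. Two independent uniform members share at least $i$ layers with probability $O(m^{-i})$, and they share at most one row per layer. Hence the average of $\delta^{-q}1\{B\subset O\}$ over $\mathcal B$ has mean one and second moment at most $C\sum_{i=0}^q(m\delta)^{-i}$. By Cauchy–Schwarz,
$$
\beta:=P(B\subset O\text{ for some }B\in\mathcal B)\gtrsim(1\wedge m\delta)^q.
$$

Let $a'=\beta^{-1}a^B$ for the first $B\in\mathcal B$ contained in $O$, and let $a'=0$ if there is none. This selection is independent of the mask on the support of $a$. By (S9), $Ea'=a$ and $E\|a'\|^2\lesssim1/(\delta\beta)$. Since $m\asymp j$, the proof is complete. ∎

**Lemma S4.** *Let $\widetilde V$ be any matrix with $r$ orthonormal columns and at most $2s$ rows. Let $\pi_j$ be its squared row norms, and define $\widetilde\Sigma$ and $G_O$ as in Step 3. Put $\mathcal I=EG_O$ and $\mathcal I_j=EG_{O\cup\{j\}}$. Then*
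$$
\mathcal I\succeq c\delta^{r+1}\widetilde\Sigma^{-1},\qquad
\mathcal I_j\succeq c\delta^r(\delta\vee\pi_j)\widetilde\Sigma^{-1},\qquad
\operatorname{tr}(\widetilde\Sigma^{-1}\mathcal I_j^{-1})\lesssim\frac{s/\delta+\omega_r/\delta^r}{\delta\vee\pi_j}.
$$

*Proof.* By continuity, assume that all $r\times r$ minors of $\widetilde V$ are nonzero. We have
$$
x^TG_Ox=\max_{a':\,\operatorname{supp}a'\subset O}(2x^Ta'-a'^T\widetilde\Sigma a').
$$
Thus $G_O$ increases with $O$ and is at most $\widetilde\Sigma^{-1}$. Taking expectations also shows that
$$
a^T\mathcal I^{-1}a\le E(a'^T\widetilde\Sigma a')\tag{S10}
$$
whenever $a'$ is supported on $O$ and has mean $a$. The same holds for $\mathcal I_j$ with support $O\cup\{j\}$.

Decompose $\widetilde\Sigma^{-1/2}\mathcal I^{-1}\widetilde\Sigma^{-1/2}$ according to the range of $\widetilde V$ and its orthogonal complement. Taking $a'_l=a_l\xi_l/\delta$ in (S10) bounds the first diagonal block by $\delta^{-1}I$. Lemma S3 with $U=\widetilde V$ bounds the norm of the second by $C\delta^{-r-1}$ and its trace by $C(s\delta^{-2}+\delta^{-r-1})$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. This proves the first claim. Since $\mathcal I_j\succeq\mathcal I$, it proves the others when $\pi_j\le\delta$.

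Now let $\pi_j>\delta$, and write $\widetilde v_j$ for row $j$. Form $U$, with $q=r-1$, by deleting this row and projecting the other rows onto $\widetilde v_j^\perp$. If $\widetilde V^Ta=0$, then $a_{-j}\in\ker U^T$. Let $a'$ be its minimizer in Lemma S3.

Then $\widetilde V^Ta'=\gamma\widetilde v_j$, where $\gamma^2\le\|a'\|^2/\pi_j$ and $E\gamma=-a_j$. The vector $a'-\gamma e_j$ has mean $a$, is supported on $O\cup\{j\}$, and is annihilated by $\widetilde V^T$. Therefore
$$
a^T\mathcal I_j^{-1}a\le2v(a_{-j})/\pi_j.
$$
For $q=r-1$, Lemma S3 gives $v_1\lesssim\delta^{-r}$ and
$$
\sum_lv_l\lesssim\frac s\delta+\delta^{-r}\sum_{l\le2s\wedge\delta^{-1}}l^{-(r-1)}\lesssim\frac s\delta+\frac{\omega_r}{\delta^r}.
$$
The map $a\mapsto a_{-j}$ is a contraction, so the same block argument finishes the proof. ∎

We turn to the theorem. Since $\nu=1$ and $s\le N$, we have $s/(N\lambda)\le\Psi$. If $\lambda<2^{r+5}rs$, Theorem 1 therefore gives $L\lesssim\Psi$. Assume the reverse inequality.

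By Lemma 1, $|\widehat S|\le2s$ and $\|(I-P_{\widehat S})\Theta\|_F^2\lesssim\lambda\Psi$. By (S1), discarding the other variables changes the subspace by $O(\Psi)$ in loss. Condition on Step 1. From now on, $\Theta,M,\Sigma$ refer to the retained variables, and $P$ projects onto the range of $\Theta$. The squared singular values of $\Theta$ lie in $[\lambda/2,\kappa\lambda]$. It suffices to estimate $P$ with loss $O(\rho/\lambda)$, where
$$
\rho=\frac s{n\delta^2}+\frac{\omega_r}{n\delta^{r+1}}.
$$
By (8), $\rho$ is smaller than any prescribed constant.

*The preliminary estimate.* With high probability, every set of at most $r+1$ variables has at least $cn\delta^{r+1}$ complete cases in each of groups 5 and 6. By Gaussian concentration and a union bound, the corresponding sample covariances lie between $3/4$ and $4/3$ times their expectations. Thus
$$
\det\Sigma_{B'}\le2^r\det\Sigma_B\qquad(|B'|=r).\tag{S11}
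$$

We claim that $\sigma_r(\Theta_B)\ge1$. Otherwise, some unit vector $y$ has $\|\Theta_By\|<1$. Some row $\theta_j$, necessarily outside $B$, has $(\theta_j^Ty)^2\ge\lambda/(4s)$. For a generic sample $X$,
$$
\operatorname{Var}(X_j\mid X_B)\ge\theta_j^T(I+\Theta_B^T\Theta_B)^{-1}\theta_j\ge\lambda/(8s).
$$
Also $\operatorname{tr}\Sigma_B^{-1}\ge1/2$, so some $k\in B$ has $\operatorname{Var}(X_k\mid X_{B\setminus k})\le2r$. Replacing $k$ by $j$ multiplies the determinant by at least $\lambda/(16rs)>2^r$. This contradicts (S11).

Consequently $\Sigma_B\preceq2M_B$. Write $\theta_j=\Theta_B^Tc_j$. Cramer's rule and (S11) bound the entries of $c_j$ by $2^r$. In part (b), we have $\widehat\Sigma_B-I\succeq\Sigma_B/4$ and
$$
\widehat c_j-c_j=(\widehat\Sigma_B-I)^{-1}h_j,\qquad h_j=\widehat{\operatorname{Cov}}(X_B,X_j-c_j^TX_B)+c_j.
$$
The residual $X_j-c_j^TX_B$ has bounded variance, and its covariance with $X_B$ is $-c_j$. Given the mask, it follows that $Eh_j=0$ and $E\|\Sigma_B^{-1/2}h_j\|^2\lesssim1/(n\delta^{r+1})$. Hence, with high probability,
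$$
\|\widehat C\Theta_B-\Theta\|_F^2\le16\sum_{j\notin B}\|\Sigma_B^{-1/2}h_j\|^2\le\frac{Cs}{n\delta^{r+1}}\le1.
$$
By (S1), $\|P-\widetilde V\widetilde V^T\|_F^2\le4/\lambda$. Therefore
$$
c\widetilde\Sigma\preceq\Sigma\preceq C\widetilde\Sigma.\tag{S12}
$$
Since $\|Z-\widetilde V\|\le1/4$ and $\lambda\ge64$, we also have $\sigma_r(MZ)\ge\lambda/4$. Condition on $\widetilde V$.

*The mean.* Apply matrix Chernoff and Lemma S4 to the hidden mask in group 7. By monotonicity, $\sum G_i\succeq cn\delta^{r+1}\widetilde\Sigma^{-1}$ with high probability. Since $G_i\widetilde\Sigma G_i=G_i$, the centered error $b=\mu-\widetilde\mu$ has conditional covariance at most $C\widetilde\Sigma/(n\delta^{r+1})$. Thus, with high probability,
$$
\|\widetilde\Sigma^{-1/2}b\|^2\le1,\qquad\|Z^Tb\|^2\lesssim\lambda/(n\delta^{r+1}).\tag{S13}
$$
Condition on $b$, and put $\Xi=\Sigma+bb^T\preceq C\widetilde\Sigma$.

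*The least squares step.* The operator $\mathcal F(A)=\sum_iG_iAG_i$ in (6) is positive definite because every pair is observed. Put $A_i=G_i\mathcal F^{-1}(A)G_i$ and $x_i=X_i-\widetilde\mu$. Then
$$
\sum_iA_i=A,\qquad\langle A,\check\Sigma\rangle=\sum_ix_i^TA_ix_i.
$$
Hence $\check\Sigma$ is unbiased for $\Xi$, given the mask.

Among decompositions of $A$ into matrices supported on $O_i\times O_i$, this one minimizes $\sum\|A_i\|^2_{\widetilde\Sigma}$. Indeed, $\widetilde\Sigma A_i\widetilde\Sigma$ agrees with $\mathcal F^{-1}(A)$ on $O_i\times O_i$, so the cross term vanishes for every perturbation with sum zero. By (S3), any such decomposition $A=\sum A_i'$ therefore satisfies
$$
\operatorname{Var}(\langle A,\check\Sigma\rangle\mid\text{mask})\lesssim\sum_i\|A_i'\|_{\widetilde\Sigma}^2.\tag{S14}
$$

We construct a decomposition from the hidden observed sets $O_i^0$. Let $\mathcal K=\{j:\pi_j\ge1/(32s)\}$. Independently mark each $j\in\mathcal K\cap O_i^0$ with probability $(1\wedge\pi_j/\delta)/(2r)$. Give sample $i$ the label $j$ if $j$ is its only marked index. Let $F_j$ be the sum of $G_{O_i^0}$ over samples with label $j$.

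Since $\sum\pi_j=r$, label $j$ has probability at least $(\delta\wedge\pi_j)/(4r)$. Given this label, the other indices remain independently observed with probabilities at least $\delta/2$. Thus
$$
EF_j\succeq cn(\delta\wedge\pi_j)\mathcal I_j,
$$
where $\mathcal I_j$ is computed at rate $\delta/2$. By Lemma S4, $EF_j\succeq cn\delta^{r+1}\pi_j\widetilde\Sigma^{-1}$. Matrix Chernoff and (8) now give $F_j\succeq EF_j/2$ for all $j\in\mathcal K$ with high probability. Using $(\delta\wedge\pi_j)(\delta\vee\pi_j)=\delta\pi_j$, we obtain
$$
\operatorname{tr}(\widetilde\Sigma^{-1}F_j^{-1})\lesssim\rho/\pi_j.
$$

Let $a$ be a column of $\widetilde\Sigma^{-1/2}$ and $z$ a column of $Z$. For $A=az^T$, put $A_i'=z_jG_{O_i^0}F_j^{-1}ae_j^T$ if sample $i$ has label $j$, and put $A_i'=0$ if it has no label. These matrices are supported on $O_i\times O_i$ and sum to $A$. The right side of (S14) equals $\sum_{j\in\mathcal K}z_j^2\widetilde\Sigma_{jj}\,a^TF_j^{-1}a$. Summing over $a$ and $z$ gives
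$$
E\big(\|\widetilde\Sigma^{-1/2}(\check\Sigma-\Xi)Z\|_F^2\mid\text{mask}\big)\lesssim\rho\sum_{j\in\mathcal K}(1+\lambda\pi_j)\lesssim\lambda\rho.
$$

Write $(\check\Sigma-I)Z=MZ+\Delta$. The last display and (S13) imply $\|\widetilde\Sigma^{-1/2}\Delta\|_F^2\lesssim\lambda\rho$ with high probability. In particular, $\|\Delta\|^2\lesssim\lambda^2\rho$, so $\sigma_r(MZ+\Delta)\ge\lambda/8$. Since $I-P\preceq\Sigma^{-1}\preceq C\widetilde\Sigma^{-1}$ by (S12),
$$
\|(I-P)(MZ+\Delta)\|_F^2\lesssim\lambda\rho.
$$
Applying (S1) with the two subspaces interchanged gives loss $O(\rho/\lambda)$. ∎

### S5. Proof of Theorem 3

Take $\mu=0$ and $p_{ij}=\delta$. Rotating the columns of $\Theta$ does not change the law of the data. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$,
$$
\mathrm{KL}\{N(0,\Sigma')\|N(0,\Sigma)\}\le\tfrac12\|\Sigma'-\Sigma\|_{\Sigma^{-1}}^2\qquad\text{if }\Sigma'\succeq\Sigma/2.\tag{S15}
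$$

Several constructions stack a fixed block $\Theta_1$, with $\Theta_1^T\Theta_1=\lambda I$, on a block $B$ with $\|B\|^2\le\lambda$. The spikes then lie in $[\lambda,2\lambda]$. For two such blocks,
$$
L(V_B,V_{B'})\ge\frac1\lambda\min_T\{\lambda\|I-T\|_F^2+\|B-B'T\|_F^2\}\ge\frac{\|B-B'\|_F^2}{2\lambda}.\tag{S16}
$$
For the two-point and Assouad methods used below, see Tsybakov (2009), Chapter 2.

**(a)** Put $k=\lceil1/\nu\rceil$ and $m=\lfloor s/2\rfloor$, so that $rk\le s/4$ and $m\ge4r$. Let $\Theta_1$ contain $k$ copies of $\sqrt{\lambda/k}\,e_l^T$ for each $l\in[r]$.

Among the other rows, form $m$ disjoint groups of size $q$. Choose one row uniformly from each group and fill it with independent signs. Call the resulting matrix $G$, and put $B=\sqrt{t/(mr)}\,G$, where $t\le\lambda$. The squared row norms of $V_B$ are at most $k^{-1}\vee m^{-1}\le\nu$, so these parameters are admissible.

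If $\|G-G'\|_F^2\le mr/4$, then $\langle G,G'\rangle\ge7mr/8$, and at least $7m/8$ selected positions agree. By a union bound and Hoeffding's inequality, for fixed $G'$ this has prior probability at most
$$
\pi=(1\wedge2^mq^{-7m/8})e^{-mr/3}.
$$
By (S16), any action has loss less than $t/(32\lambda)$ on a set of prior mass at most $\pi$. Note that $\log(1/\pi)\ge4/3$.

Under the reference law, let the first block keep its distribution, and let the other variables be independent of it with diagonal covariance $\Lambda$. For one sample, the divergence is the mutual information between the observed blocks plus the divergence of the second marginal.

Let $C_O$ be the conditional covariance of $u$ given the observed part of the first block. It is diagonal, and
$$
E(I-C_O)\preceq\min(1,\delta\lambda,\delta k)I\preceq(6\delta/\eta)I.
$$
The mutual information is
$$
\tfrac12\{\log\det(I+B_OB_O^T)-\log\det(I+B_OC_OB_O^T)\}\le\tfrac12\operatorname{tr}\{B_O(I-C_O)B_O^T\}.
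$$
Its mean is at most $3\delta^2t/\eta$. Under the prior, also $E\|BB^T\|_F^2\le2t^2/r$.

First take $q=1$, $t=c\{\lambda\wedge\varphi(rs,r)\}$ and $\Lambda=\operatorname{diag}(I+BB^T)$. This matrix does not depend on the signs. Since $N\ge r^2$, we have $t\le m$, so (S15) applies. Only off-diagonal entries contribute. The average divergence for all samples is at most $CN(t/\eta+t^2/r)\le C'crs$, while $\log(1/\pi)\gtrsim rs$.

Next take $q=\lfloor p/s\rfloor$, $t=c\{\lambda\wedge\varphi(s\ell,r\wedge s\delta)\}$ and $\Lambda=I$. The diagonal adds at most $n\delta t^2/m$. The average divergence is at most
$$
CN\{t/\eta+t^2/(r\wedge s\delta)\}\le C'cs\ell,
$$
while $\log(1/\pi)\gtrsim s\ell$.

For small $c$, Fano's inequality bounds the success probability by $3/4$ in both cases. The larger of the two bounds proves (a).

**(b)** Take $\Theta_1=\sqrt\lambda I_r$ and $B=\sqrt\lambda z^T$. Compare two unit vectors $z,z'$ at a small distance $\varepsilon$, with all coordinates at least $1/(2\sqrt r)$. The covariance matrices have the same diagonal, and every proper principal submatrix of their leading $(r+1)\times(r+1)$ blocks is at least $c_r\lambda I$.

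By (S15), masks that omit one of these variables contribute at most $C_r\delta^2\varepsilon^2$ to the divergence of one sample. If all are observed, revealing $u$ bounds the divergence by $\lambda\varepsilon^2/2$. The total divergence is therefore at most
$$
C_rN(1+\lambda\delta^{r-1})\varepsilon^2.
$$
The two-point method and (S16) give the first claim.

For the second claim, delete the samples in which all $r+1$ variables are observed. Pinsker's inequality then bounds the total variation distance in the original experiment by $n\delta^{r+1}+C_r\sqrt N\varepsilon$. This is at most $1/2$ for $\varepsilon^2=c_r/N$.

**(c)** There are an absolute $\gamma>0$ and, for large $r$, an orthogonal $r\times r$ matrix $Z_0$ whose submatrices with at most $\gamma r$ rows and columns have norm at most $1/4$. To see this, take $Z_0$ Haar distributed. For fixed unit vectors, $P(|x^TZ_0y|>1/8)\le2e^{-r/128}$. A union bound over $1/4$-nets of sparse unit vectors, each of size at most $(9e/\gamma)^{\gamma r}$, proves the assertion.

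Stack $\sqrt{\lambda/2}\,I$ on $\sqrt{\lambda/2}\,Z_0e^A$, where $A$ is skew-symmetric and $\|A\|_F\le\varepsilon\le1/4$. A volume argument supplies $2^{r(r-1)/2}$ such matrices $A$ at pairwise distances at least $\varepsilon/2$. The exponential series gives $\|e^A-e^{A'}\|_F\asymp\|A-A'\|_F$. The pairwise losses are thus at least $c\varepsilon^2$.

Delete every sample in which more than $\gamma r$ of these $2r$ variables are observed. If $\delta\le\gamma/4$, this changes the data with probability at most $ne^{-\gamma r/6}\le0.01$.

On each remaining mask, the covariance of these variables at $A=0$ is at least $3\lambda I/8$. The perturbation is off-diagonal and has norm at most $\lambda/8$. By (S15), the total divergence from $A=0$ is at most $CN\varepsilon^2$. Fano's inequality with $\varepsilon^2=cr^2/N$ proves (c).

**(d)** Put $m=\lfloor(s-1)\wedge\delta^{-1}\rfloor$. If $m<2$, use (b). Otherwise, take the nonzero rows
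$$
\theta_0=(0,\sqrt\lambda),\qquad\theta_1=(\sqrt\lambda,0),\qquad\theta_j=(\sqrt\lambda/j,\ x_j)\quad(2\le j\le m),
$$
where $x_j=\pm\varepsilon/\sqrt j$ and $\varepsilon^2=c/(n\delta^3)$. Then $\|x\|^2\asymp\varepsilon^2\omega_2$ and $\|x\|^2\le c\delta$, so (S16) applies.

Changing the sign of $x_j$ changes the covariance by $-2x_j(e_jy^T+ye_j^T)$, where $y$ is the second column of $\Theta$ with entry $j$ set to zero. The quantity $y_O^T\Sigma_O^{-1}y_O$ is at most $4$, and it is at most $\|x_{O\setminus j}\|^2$ when $0\notin O$. For small $c$, (S15) bounds the divergence of one sample by
$$
Cx_j^2\,E\big[\xi_j(\Sigma_O^{-1})_{jj}\{\xi_0+\|x_{O\setminus j}\|^2\}\big].
$$
Removing the second factor can only increase $\Sigma_O^{-1}$. The rank-one inversion formula then gives
$$
(\Sigma_O^{-1})_{jj}\le1\wedge\Big\{\frac{j^2}\lambda+\sum_{1\le k\le m,\ k\ne j}\xi_k\Big(1\wedge\frac{j^2}{k^2}\Big)\Big\}.
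$$
The expression in braces is independent of $(\xi_0,\xi_j)$ and has mean at most $3j\delta$. The divergence for all samples is therefore at most
$$
Cnx_j^2(j\delta^3+\delta^2\|x\|^2)\le C'c.
$$

Choose $c$ so that adjacent hypotheses have total variation distance at most $0.1$. Given an estimator, let $\widehat x$ index the hypothesis nearest to it in loss. By Assouad's argument, the variable $\|\widehat x-x\|^2/(4\|x\|^2)\in[0,1]$ has mean at least $0.45$ under the uniform prior. It therefore exceeds $0.2$ with probability greater than $1/4$. By (S16) and the triangle inequality, $L\ge\|\widehat x-x\|^2/(8\lambda)$. This proves (d). ∎

## References

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* **1** 135–141.

Businger, P. and Golub, G. H. (1965). Linear least squares solutions by Householder transformations. *Numer. Math.* **7** 269–276.

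Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.* **49** 944–967.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *Ann. Statist.* **41** 3074–3110.

Cai, T. T. and Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *J. Multivariate Anal.* **150** 55–74.

Chen, X., Guntuboyina, A. and Zhang, Y. (2016). On Bayes risk lower bounds. *J. Mach. Learn. Res.* **17**.

Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. arXiv:1803.10846.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

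Elsener, A. and van de Geer, S. (2018). Sparse spectral estimation with missing and corrupted measurements. arXiv:1811.10443.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18** 131–148.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* **280** 47–51.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* **104** 682–693.

Lounici, K. (2013). Sparse principal component analysis with missing observations. In *High Dimensional Probability VI* 327–356. Birkhäuser, Basel.

Park, S. and Zhao, H. (2019). Sparse principal component analysis with missing observations. *Ann. Appl. Stat.* **13** 1016–1042.

Pimentel-Alarcón, D. L., Boston, N. and Nowak, R. D. (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.* **10** 623–636.

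Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* **41** 2905–2947.

Yan, Y., Chen, Y. and Fan, J. (2024). Inference for heteroskedastic PCA with missing data. *Ann. Statist.* **52** 729–756.

Zhu, Z., Wang, T. and Samworth, R. J. (2022). High-dimensional principal component analysis with heterogeneous missingness. *J. R. Stat. Soc. Ser. B* **84** 2000–2031.
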